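\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The sample complexity of community mode estimation\\ in the general setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In community mode estimation, an agent must name the largest community in a population by drawing individuals, with replacement, from boxes of unknown sizes. Matching bounds were known only for special arrangements of the communities, and only in the limit where the population is fixed and the number of queries grows. We treat arbitrary arrangements at every population size. To each instance and confidence level we attach an explicit convex program, with value $T$. At high confidence, one algorithm certifies the mode with $O(T)$ queries in expectation. Every algorithm, even one designed for the instance, needs $\Omega(T)-B$ queries, where $B$ is the cost of learning the box sizes to within a factor of two. The constants are universal, and $B$ is negligible in close races. With a fixed budget, $N$ individuals, $b$ boxes and $m$ communities, a parameter-free algorithm attains the same benchmark up to a factor $O(\min\{b,m,\log N\})$. On some instances this factor must be linear in $b$.
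\end{abstract}

\noindent\emph{Keywords:} mode estimation, capture--recapture, stratified sampling, fixed budget, fixed confidence

\section{Introduction}

A pollster who wants to predict a national winner from regional samples must learn how each region votes. If the sizes of the regions are unknown, she must also learn how much each region weighs, and her only evidence is how often she meets the same person twice. Jain, Goenka, Bapna, Karamchandani and Nair \cite{Jain} formalized this task as \emph{community mode estimation}. The regions are called \emph{boxes}, the parties are called \emph{communities}, and the agent chooses adaptively which box to sample.

The results of \cite{Jain} concern three cases: a single box, one community per box, and communities that each lie inside one box. For the general setting, in which a community may be spread over many boxes, that paper proposes algorithms and leaves the problem of matching bounds open. Pai, Karamchandani and Nair \cite{Pai} later obtained asymptotically optimal fixed confidence rules for a single box. In both papers, optimality refers to a fixed population and a vanishing error probability. In that limit the agent typically sees every individual. Accordingly, the multi-box bounds for the distinct-sample algorithms of \cite{Jain} carry binomial prefactors that can be exponential in the population size. They leave open how many queries are needed when most of the population will never be seen.

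We answer this question for the general setting, up to the terms stated in Section~\ref{sec:problem}. As an illustration, take two communities and a population of $N$ individuals. Let the winner lead by $\Delta$ overall, and by $\theta_iN_i$ in box $i$, which has size $N_i$. For error probability $e^{-L}$, our complexity measure is of order
\begin{equation}\label{eq:two}
\sum_i\bigl(\sqrt{N_iL}+L\bigr)+\frac{LN^2}{\Delta^2}+\frac{\sqrt L}{\Delta}\Bigl(\sum_iN_i|\theta_i|^{2/3}\Bigr)^{3/2},
\end{equation}
as long as this quantity is at most $\min_iN_i$. The first term pays for rough box sizes. The second is the cost of an ordinary poll. The third pays for weighing the boxes against each other. It grows like $\sqrt N$ when all proportions are fixed, and it calls for sampling box $i$ in proportion to $N_i|\theta_i|^{2/3}$.

The paper makes the following contributions.
\begin{itemize}
\item We define a convex program that covers every range of budgets, from the birthday scale to beyond the coupon collector scale. We construct an unbiased estimator whose deviations it controls (Sections~\ref{sec:problem} and~\ref{sec:box}).
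\item For a fixed budget, we give an algorithm whose error bound has a prefactor independent of the population size, and a lower bound for all adaptive algorithms. With two communities, the bounds match in close races up to a universal constant, for any number of boxes (Section~\ref{sec:fb}).
\item We show that the price of not knowing the instance can be linear in the number of boxes, even when each community lies inside one box. The gaps between the decay rates in \cite{Jain} had suggested a logarithmic price (Section~\ref{sec:fblb}).
\item For fixed confidence, we obtain a universal constant for any number of communities (Section~\ref{sec:fc}).
\end{itemize}

Several ingredients come from earlier work. Sampling until a given number of recaptures is classical \cite{Goodman,Darroch}, as is the use of singletons to account for unseen individuals \cite{Good,Chao}. Our program extends the allocation problem of Neyman \cite{Neyman} to strata of unknown sizes. Elimination guided by an optimal design comes from linear bandits \cite{Fiez,Katz}. Guessing an answer and then verifying it follows \cite{Karnin}, and the interleaving of runs follows \cite{ChenLi}. One of our hard families adapts the construction of \cite{CL}.

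The main difference from bandit problems is that information does not accumulate linearly. The information about the size of a box grows quadratically in the number of queries at first, and exponentially once most of the box has been seen. The usual lower bound through expected numbers of pulls \cite{Kaufmann} therefore does not apply directly. We use an inequality for the likelihoods of three equally spaced instances instead. Similarly, the reduction from fixed confidence to fixed budget in \cite{FC2FB} produces budgets linear in $L$, whereas the last term of \eqref{eq:two} grows like $\sqrt L$.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{Jain}. An \emph{instance} is a $b\times m$ matrix $D=(d_{ij})$ of nonnegative integers, with $m\ge2$. The entry $d_{ij}$ counts the members of community $j$ in box $i$. Write $N_i=\sum_jd_{ij}\ge1$, $d_j=\sum_id_{ij}$ and $N=\sum_iN_i$. The agent knows only $b$ and $m$. A query to a box returns a uniformly random member of it. The agent learns the community of this individual and the times at which the individual appeared before. A query that returns a previously seen individual is a \emph{repeat}.

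An output is wrong if it is not a largest community. A \emph{fixed budget} algorithm makes at most $t$ queries, and $P_e(D)$ is its probability of error. A \emph{fixed confidence} algorithm chooses its number of queries $\tau$. It is \emph{$\delta$-correct} if, on every instance, it stops with a wrong output with probability at most $\delta$.

For the instance under study we assume $d_1>d_2\ge\dots\ge d_m$, and put $\Delta_j=d_1-d_j$ and $\Delta=\Delta_2$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. The letter $K$ denotes a large universal constant that is chosen last. In a bound that displays $K$, the other constants do not depend on it.

For communities $j\ne k$ and an \emph{allocation} $n\in(0,\infty)^b$, let $|n|=\sum_in_i$ and
\begin{equation}\label{eq:v}
v_i^{jk}(x)=e^{-x/N_i}N_i\left(\frac{d_{ij}+d_{ik}}{x}+\frac{(d_{ij}-d_{ik})^2}{x^2}\right),\qquad V^{jk}(n)=\sum_iv_i^{jk}(n_i).
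\end{equation}
The first term reflects uncertainty about the composition of the box, and the second about its size. The exponential factor accounts for the individuals already seen. For $L\ge1$, put $f_i=\sqrt{N_iL}+L$ and $B(D,L)=\sum_if_i$, and define
\begin{equation}\label{eq:T}
T(D,L)=\min\Bigl\{|n|:\ n_i\ge f_i\text{ and }n_i\ge\frac{LN_i}{\Delta}\text{ for all }i,\quad V^{1j}(n)\le\frac{\Delta_j^2}{L}\text{ for all }j\ge2\Bigr\}.
\end{equation}
This is a convex program. We write $n^*$ for a minimizer, and abbreviate to $T$ and $B$ when $D$ and $L$ are clear.

We use three elementary properties. First, $v_i^{jk}$ is nonincreasing, and for $a\ge1$,
\begin{equation}\label{eq:scale}
V^{jk}(an)\le V^{jk}(n)/a,\qquad T(D,L)\le T(D,aL)\le aT(D,L).
\end{equation}
Second, $V^{jk}\le2V^{1j}+2V^{1k}$ for $j,k\ge2$. Hence, for all $j\neq k$,
\begin{equation}\label{eq:tri}
\Delta_j,\Delta_k\le\Gamma\quad\Longrightarrow\quad V^{jk}(n^*)\le4\Gamma^2/L.
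\end{equation}
Third, if $n_i\ge\lambda N_i$ for all $i$, then $V^{1j}(n)\le Ne^{-\lambda}(1+\lambda)/\lambda^2$. This is at most $\Delta^2/L$ for $\lambda=4\log(1+\sqrt{NL}/\Delta)$, so
\begin{equation}\label{eq:worst}
T(D,L)\le4N\log\Bigl(1+\frac{\sqrt{NL}}{\Delta}\Bigr)+\frac{NL}{\Delta}+\sqrt{bNL}+bL.
\end{equation}

\noindent\textbf{Remark:} To obtain \eqref{eq:two}, drop the exponential factors in \eqref{eq:v} and optimize the two remaining sums separately by H\"older's inequality. This shows that $T$ is at most twice \eqref{eq:two}. If \eqref{eq:two} is at most $\min_iN_i$, the dropped factors are at least $e^{-2}$ at $n^*$, which gives the reverse bound.

\subsection*{Summary of main results}

Table~\ref{tab} summarizes the bounds. The theorems also cover smaller values of $L$.

\begin{table}[h]
\centering
\caption{Queries needed for error probability $e^{-L}$, when $L\ge Cb(m+\log\log3N)$}\label{tab}
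\begin{tabular}{llll}
\toprule
Setting&Lower bound&Algorithm&Upper bound\\
\midrule
Fixed budget&$cT-B$&Range Halving&$C\min\{b,m,\log2N\}\,T$\\
&(Theorem~\ref{thm:lb})&&(Theorem~\ref{thm:fb})\\
Fixed confidence&$cT-B$&Guess and Check&$CT$\\
&(Theorem~\ref{thm:fclb})&&(Theorem~\ref{thm:fc})\\
\bottomrule
\end{tabular}
\end{table}

The term $B$ does not depend on the gaps, and it is negligible when the overall margin is small compared with the local leads. Indeed, let $a_i=|d_{i1}-d_{i2}|/\Delta$. Then $n_i^*\ge a_iL$. If $n_i^*\le N_i$, the constraint on $V^{12}$ gives $n_i^*\ge a_i\sqrt{N_iL/e}$. Otherwise $n_i^*\ge\sqrt{N_i\cdot a_iL}$. Since also $n_i^*\ge f_i$,
\[
T\ge c\sum_i\sqrt{a_i}\,f_i .
\]
Both lower bounds are therefore of order $T$ once the $f$-weighted average of $\sqrt{a_i}$ exceeds a universal constant. This is what we mean by a close race.

\medskip
\noindent\textbf{Remark:} We do not claim instance optimality when $T$ is of order $B$. With a single box, for example, no estimate of size is needed. The lower bounds on $T$ also assume that the agent has no promise about which communities occur in which boxes. We have not optimized any constants.

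\section{Estimation Within a Box}\label{sec:box}

Both algorithms use three procedures. Each call makes new queries and ignores all sightings from earlier calls. The three lemmas below are proved in Appendix~\ref{app:lemmas}.

\medskip
\noindent\textbf{Size estimate.} Query box $i$ until the $\nu$th repeat. Let $S(q)$ be the number of distinct individuals seen before the $q$th query, and let $\xi_1,\xi_2,\dots$ be independent standard exponential variables generated by the agent. Set $\hat N_i=\nu^{-1}\sum_qS(q)\xi_q$.

\begin{lemma}\label{lem:size}
The variable $\nu\hat N_i/N_i$ has the $\mathrm{Gamma}(\nu,1)$ distribution. In particular, $\PP(\hat N_i>2N_i)\le e^{-\nu/4}$ and $\PP(\hat N_i<N_i/2)\le e^{-\nu/6}$. With probability at least $1-e^{-\nu}$, the procedure makes at most $10(\sqrt{N_i\nu}+\nu)$ queries.
\end{lemma}

The other two procedures take as input \emph{rough sizes} $M_1,\dots,M_b$, whose sum we denote by $M$. We call them \emph{valid} if $N_i\le M_i\le4N_i$ for all $i$.

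\medskip
\noindent\textbf{Survey of intensity $x$.} Compute $\hat N_i$ with $\nu=\lceil4x^2/(M_i+x)\rceil$. Then start afresh and query box $i$ a $\mathrm{Poisson}(2x)$ number of times. In this second run, let $S_{ij}$ count the members of community $j$ seen at least once, and $F_{ij}$ those seen exactly once. Set
\[
\hat d_{ij}=S_{ij}+F_{ij}\,\frac{\hat N_i}{2x}.
\]
A survey with allocation $n$ uses intensity $n_i$ in box $i$ and returns $\hat d_j=\sum_i\hat d_{ij}$.

\begin{lemma}\label{lem:survey}
Suppose that the rough sizes are valid and $n_i\ge4f_i$ for all $i$. The survey of box $i$ makes at most $80n_i$ queries with probability at least $1-2e^{-L}$. If $\gamma,y>0$ satisfy $V^{jk}(n)\le\gamma^2/(20y)$ and $n_i\ge4yN_i/\gamma$ for all $i$, then
\[
\PP\bigl(|(\hat d_j-\hat d_k)-(d_j-d_k)|\ge\gamma\bigr)\le2e^{-y}+be^{-L}.
\]
\end{lemma}

\noindent\textbf{Pilot of intensity $p_i$.} Query box $i$ a $\mathrm{Poisson}(p_i)$ number of times. Let $X_{ij}$ count the responses from community $j$, with multiplicity. Define $\tilde v_i^{jk}$ and $\tilde V^{jk}$ by \eqref{eq:v}, with $M_i$ in place of $N_i$ and $M_iX_{ij}/p_i$ in place of $d_{ij}$.

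\begin{lemma}\label{lem:pilot}
Suppose that the rough sizes are valid and $p_i\ge f_i$. For each pair $j\ne k$ there are independent variables $Y_i=Y_i^{jk}\ge0$, determined by the pilots, with $\PP(Y_i>L)\le4e^{-L}$ and $\PP(\sum_iY_i>4b+2L)\le e^{-L}$. If $Y_i\le L$, then for all $x\ge p_i$,
\[
v_i^{jk}(x)\le C\Bigl(\tilde v_i^{jk}(x)+\frac{Y_iN_i^2}{p_i^2}\Bigr),\qquad\tilde v_i^{jk}(4x)\le C\Bigl(v_i^{jk}(x)+\frac{Y_iN_i^2}{p_i^2}\Bigr).
\]
\end{lemma}

\section{Fixed Budget Setting}\label{sec:fb}

\subsection{Algorithm}

Any box may hold members of the largest community, so boxes cannot be discarded. Range Halving (Algorithm~\ref{alg:rh}) discards communities instead. In each round it chooses the allocation that best separates the surviving communities, and it drops those in the lower half of the estimated range. If the first cycle cannot be completed, or the budget runs out, it returns an arbitrary community.

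\begin{algorithm}[h]
\caption{Range Halving, with budget $t$}\label{alg:rh}
\begin{algorithmic}[1]
\State Spend $\lfloor t/2\rfloor$ queries on cycles $\nu=1,2,\dots$, where cycle $\nu$ continues each box to its $\nu$th repeat
\State Set $M_i=2\hat N_i$, using the last complete cycle
\State Set $\hat R=\min\{b,\,m-1,\,\lceil2\log(e+M)\rceil\}$ and $u=t/(3000\hat R)$
\State Run pilots of intensities $p_i=u\bigl(M_i/M+\sqrt{M_i}/\sum_l\sqrt{M_l}+1/b\bigr)$
\If{$\hat R=b$} survey with $n_i=p_i+u$ and \textbf{return} a maximizer of $\hat d_j$
\EndIf
\State Set $A=\{1,\dots,m\}$
\For{at most $\hat R$ rounds, while $|A|>1$}
\State Choose $n$ to minimize $\max_{j\ne k\in A}\tilde V^{jk}(n)$ subject to $n\ge p$ and $|n|\le16u$
\State Survey with allocation $n$
\State Remove from $A$ every $j$ with $\hat d_j<\frac12(\max_{k\in A}\hat d_k+\min_{k\in A}\hat d_k)$
\EndFor
\State \textbf{return} an element of $A$
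\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fb}
Let $R=\min\{b,m,\log2N\}$. For every instance $D$ and every $L\ge1$, Range Halving satisfies
\[
t\ge CR\Bigl(T(D,L)+\frac{\sqrt{bL}\,N}{\Delta}\Bigr)\quad\Longrightarrow\quad P_e(D)\le Cb^2m^2e^{-L}.
\]
\end{theorem}

The algorithm does not use $L$. The second term in the parentheses is at most the first when $L\ge b$. By \eqref{eq:worst}, a budget of order $R(\sqrt{bNL}+bL)$ suffices whenever the margin is a fixed fraction of the population.

\begin{proof}
Let $\nu_0=\lceil6L\rceil$. By Lemma~\ref{lem:size}, with probability at least $1-Cbe^{-L}$, the first $\nu_0$ cycles take at most $70B\le\lfloor t/2\rfloor$ queries, and every cycle $\nu\ge\nu_0$ yields valid rough sizes. Assume from now on that the rough sizes are valid. Then $\hat R\le CR$, so we may assume $u\ge K(T+\sqrt{bL}\,N/\Delta)$. Since $T\ge B$ and $T\ge LN/\Delta$,
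\begin{equation}\label{eq:p}
p_i\ge\frac K2f_i,\qquad p_i\ge\frac{K(L+\sqrt{bL})N_i}{4\Delta}.
\end{equation}
With probability at least $1-Cbm^2e^{-L}$, every pair has $\max_iY_i\le L$ and $\sum_iY_i\le4b+2L$. Then \eqref{eq:p} gives $\sum_iY_iN_i^2/p_i^2\le C\Delta^2/(KL)$. By Lemma~\ref{lem:pilot}, for all pairs and all $n\ge p$,
\begin{equation}\label{eq:compare}
V^{jk}(n)\le C\tilde V^{jk}(n)+\frac{C\Delta^2}{KL},\qquad\tilde V^{jk}(4n)\le CV^{jk}(n)+\frac{C\Delta^2}{KL}.
\end{equation}

If $\hat R=b$, the allocation dominates $Kn^*$. Lemma~\ref{lem:survey}, with $\gamma=\Delta_j$ and $y=L$, shows that $\hat d_1>\hat d_j$ for all $j\geq 2$, except with probability $Cbme^{-L}$.

Otherwise, consider a round that starts with $1\in A$ and $|A|>1$. Let $\Gamma=\max_{j\in A}\Delta_j\ge\Delta$. As $|p|=3u$, the allocation $4(p+Kn^*)$ is feasible in this round. By \eqref{eq:scale}, \eqref{eq:tri} and \eqref{eq:compare}, its objective value is at most $C\Gamma^2/(KL)$. By \eqref{eq:compare} again, the chosen allocation has $V^{jk}(n)\le C\Gamma^2/(KL)$ for all pairs in $A$.

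Apply Lemma~\ref{lem:survey} conditionally on the past, with $\gamma=\Gamma/16$ and $y=L$. Except with probability $Cbm^2e^{-L}$, every difference within $A$ is estimated with error less than $\Gamma/16$. The estimated range then lies between $15\Gamma/16$ and $17\Gamma/16$. So community~1 survives, some community is removed, and every survivor has $\Delta_j\le17\Gamma/32+\Gamma/16<3\Gamma/5$. Initially $\Gamma\le N\le M$, and gaps are integers. Hence $A=\{1\}$ after at most $\hat R\le b$ such rounds.

Finally, except with probability $Cb^2e^{-L}$, the pilots use at most $12u$ queries and the surveys at most $80\cdot16u\hat R$. The sum is less than $t/2$.
\end{proof}

\subsection{Lower Bounds}\label{sec:fblb}

The next theorem allows any adaptive, randomized algorithm, including one designed with knowledge of $D$.

\begin{theorem}\label{thm:lb}
There are universal constants $c_0,C_0>0$ with the following property. Let $L\ge C_0bm$ and $t+B(D,L)\le c_0T(D,L)$. Suppose that an algorithm with budget $t$ outputs~$1$ with probability at least $1/4$ on $D$. Then it outputs~$1$ with probability greater than $e^{-L}$ on an instance $D'$ in which some community exceeds community~$1$ by at least $\Delta$. If $m=2$, then $D'$ can be chosen with $T(D',L)\le CT(D,L)$.
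\end{theorem}

The proof is in Appendix~\ref{app:lb}. For $m=2$ the statement has the form of the multi-box lower bounds in \cite{Jain}: the algorithm fails on $D$, or on a modification of $D$ that is no harder, up to a constant. In this case $R\le2$, so Range Halving is optimal in close races up to a constant factor in the budget. For $m>2$ we make no claim about $T(D',L)$.

Theorem~\ref{thm:fb} pays a factor $R$, and it pays for the constraints $n_i\ge f_i$. Neither cost can be avoided in general.

\begin{theorem}\label{thm:price}
Let $b\ge8$.
\begin{enumerate}
\item[(a)] For every integer $L_0\ge1$ there are instances $D^1,\dots,D^b$, levels $L_1,\dots,L_b\ge L_0$ and a number $T_0\ge\max_rT(D^r,L_r)$ with the following property. Every algorithm with budget $t\le cbT_0$ has $P_e(D^r)\ge\frac14e^{-L_r/2}$ for some $r$. In these instances each community lies inside one box, $m\le C^b$ and $N\le C^bL_0$.
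\item[(b)] For $2\le L\le N_0$ with $N_0$ an integer, there are $b$ instances with $m=2$ and $B\le Cb\sqrt{N_0L}$ on which \eqref{eq:T}, without the constraints $n_i\ge f_i$, has value at most $C\sqrt{bN_0L}$. An algorithm with $P_e\le e^{-L}$ on all of them needs $t\ge cb\sqrt{N_0L/\log b}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. Taking $L_0$ to be a large multiple of $b$ in (a) shows that $R$ cannot be replaced by $o(b)$ or by $o(\log N)$, for any algorithm. Part (b) shows that deleting the constraints $n_i\ge f_i$ would understate the required budget by a factor of order $\sqrt{b/\log b}$.

\section{Fixed Confidence Setting}\label{sec:fc}

\subsection{Algorithm}

When $\delta$ is known, the factor $R$ can be removed. The Guess and Check algorithm first finds the mode and the gaps with constant probability. In this stage each box is sampled only as much as its own variance demands, so its queries total $O(n_i^*)$ over all scales. A single survey then checks the guess. An \emph{attempt} with parameter $\delta$ has three stages.

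\medskip
\noindent\textbf{Sizes.} Put $L_0=\log(1/\delta)+Kb\log m$. Compute $M_i=2\hat N_i$ with $\nu=\lceil6L_0\rceil$, and put $L=L_0+Kb\log\log(e+M)$.

\medskip
\noindent\textbf{Guess.} Let $p_{is}=2^s(\sqrt{M_iL}+L)$ for $s\ge0$. \emph{Level} $s$ of box $i$ consists of a pilot of intensity $p_{is}$ and a survey of intensity $4p_{is}$. The levels of a box are run in order, when first needed, and their results are stored. Given a pair $j\ne k$ and a scale $\Gamma$, select in each box the first level whose pilot satisfies
\begin{equation}\label{eq:level}
p_{is}\ge LM_i/\Gamma\qquad\text{and}\qquad\tilde v_i^{jk}(4p_{is})\le\Gamma^2/L.
\end{equation}
Let $E^{jk}(\Gamma)=\sum_i(\hat d_{ij}-\hat d_{ik})$, computed from the selected surveys.

Start with $A=\{1,\dots,m\}$ and $\Gamma=M$. While $|A|>1$ and $\Gamma\ge1$, remove simultaneously all $j\in A$ with $E^{kj}(\Gamma)\ge\Gamma/4$ for some other $k\in A$. Record $g_j=\Gamma/8$ for each removed $j$, and halve $\Gamma$. Give up unless the final set is a singleton $\{\hat h\}$.

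\medskip
\noindent\textbf{Check.} Let $g=\min_{j\ne\hat h}g_j$, and run pilots of intensities $p_i=\sqrt{M_iL}+L+LM_i/g$. Choose $n\ge p$ to minimize $|n|$ subject to $\tilde V^{\hat hj}(n)\le g_j^2/L$ for all $j\ne\hat h$. Survey with allocation $Kn$. Announce $\hat h$ if $\hat d_{\hat h}-\hat d_j\ge g_j/2$ for all $j\ne\hat h$, and give up otherwise.

\medskip
The algorithm interleaves independent attempts $a=1,2,\dots$ with parameters $2^{-a}\delta$. Attempt $a$ may make one query in each time slot that is an odd multiple of $2^{a-1}$. The algorithm stops at the first announcement.

\begin{theorem}\label{thm:fc}
For every $\delta\in(0,1)$, Guess and Check is $\delta$-correct, and on every instance with a unique mode,
\[
\EE_D[\tau]\le C\,T\bigl(D,\ \log(1/\delta)+b\log(m\log3N)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:fc}.

\subsection{Lower Bound}

\begin{theorem}\label{thm:fclb}
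Let $\delta\le2^{-8}$ and $L=\log(1/\delta)$. Every $\delta$-correct algorithm satisfies
\[
\EE_D[\tau]\ge c\min\Bigl\{1,\frac L{bm}\Bigr\}T(D,L)-B(D,L).
\]
\end{theorem}

\begin{proof}
Let $t=2\EE_D[\tau]$, which we may assume finite, and $a=\lceil C_0bm/L\rceil$. Run $8a$ independent copies of the algorithm, each for at most $t$ queries. Output~1 if at least $2a$ copies do so, and output~2 otherwise.

On $D$, each copy outputs~1 with probability at least $1/2-\delta\ge0.49$. So the combined output is~1 with probability at least $(0.49-0.25)/0.75>1/4$. On an instance where~1 is wrong, this probability is at most $2^{8a}\delta^{2a}\le e^{-aL}$. Theorem~\ref{thm:lb}, at level $aL$, now gives
\[
8at+aB(D,L)\ge8at+B(D,aL)>c_0T(D,aL)\ge c_0T(D,L).\qedhere
\]
\end{proof}

Suppose that $\delta\le2^{-8}$ and $L\ge b(m+\log\log3N)$. By \eqref{eq:scale} and Theorems~\ref{thm:fc} and~\ref{thm:fclb}, the least possible expected number of queries on $D$ lies between $cT-B$ and $CT$. In a close race, Guess and Check is therefore within a universal constant of every $\delta$-correct algorithm, whatever the arrangement of the communities.

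\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

A \emph{transcript} $\omega$ records the queries, the responses and the output, with individuals numbered in order of first appearance. Let $q_i$ be the number of queries to box $i$. Let $S_{ij}$ be the number of distinct individuals seen in \emph{cell} $(i,j)$. Then
\begin{equation}\label{eq:lik}
\PP_D(\omega)=\pi(\omega)\prod_i\Bigl(N_i^{-q_i}\prod_j\prod_{r=0}^{S_{ij}-1}(d_{ij}-r)\Bigr),
\end{equation}
where $\pi(\omega)$ depends on the algorithm but not on $D$.

\begin{lemma}\label{lem:mid}
Let $E$ be a nonempty set of transcripts that are possible under $D$. Let $h$ be an integer matrix with $|h_{ij}|\le(d_{ij}-S_{ij})/2$ on $E$. Put $\eta_i=\sum_jh_{ij}$ and
\[
\Lambda=\sum_i\Bigl[q_i\log\Bigl(1-\frac{\eta_i^2}{N_i^2}\Bigr)-\sum_j\sum_{r=0}^{S_{ij}-1}\log\Bigl(1-\frac{h_{ij}^2}{(d_{ij}-r)^2}\Bigr)\Bigr].
\]
If $\Lambda\le y$ on $E$, then $\PP_{D+h}(E)\ge e^{-y}\PP_D(E)^2$. Moreover, on $E$,
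\begin{equation}\label{eq:crude}
\Lambda\le2\sum_{(i,j):\,h_{ij}\ne0}\frac{h_{ij}^2S_{ij}}{d_{ij}(d_{ij}-S_{ij})}.
\end{equation}
\end{lemma}

\begin{proof}
Both $D+h$ and $D-h$ are instances, and \eqref{eq:lik} gives $\PP_{D+h}(\omega)\PP_{D-h}(\omega)=e^{-\Lambda}\PP_D(\omega)^2$. By Cauchy--Schwarz,
\[
\PP_{D+h}(E)\ge\PP_{D+h}(E)\PP_{D-h}(E)\ge\Bigl(\sum_{\omega\in E}e^{-\Lambda/2}\PP_D(\omega)\Bigr)^2\ge e^{-y}\PP_D(E)^2.
\]
For \eqref{eq:crude}, drop the nonpositive terms containing $q_i$. Then use $-\log(1-z)\le2z$ on $[0,1/2]$, and $\sum_{r<S}(d-r)^{-2}\le(d-S)^{-1}-d^{-1}$.
\end{proof}

We construct alternate instances in Steps~2, 4 and~5. Suppose, for a contradiction, that on each of them the algorithm outputs~1 with probability at most $e^{-L}$. We show that $T\le C(t+B)$, which is impossible if $c_0$ is small. Throughout, $C_0$ is sufficiently large.

\medskip
\noindent\textbf{Step 1: a deterministic allocation.}
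The vector $(\lfloor bq_i/t\rfloor)_i$ takes at most $\binom{2b}{b}\le4^b$ values. Hence there is a deterministic $n$, with $n_i\ge f_i$ and $|n|\le2t+B$, such that
\[
E_0=\{\text{the output is }1,\text{ and }q_i\le n_i\text{ for all }i\}
\]
has $\PP_D(E_0)\ge4^{-b-1}$. Put $\lambda_i=n_i/N_i$. We show that a constant multiple of $n$ is feasible in \eqref{eq:T}.

\medskip
\noindent\textbf{Step 2: hidden individuals.}
Add $2\Delta$ members of community~2 to box $i$. By \eqref{eq:lik}, this multiplies the probability of each transcript in $E_0$ by at least $(1+2\Delta/N_i)^{-n_i}\ge e^{-2\Delta\lambda_i}$. Thus $e^{-L}\ge4^{-b-1}e^{-2\Delta\lambda_i}$, and
\begin{equation}\label{eq:lam}
\lambda_i\ge L/(4\Delta)\qquad\text{for all }i.
\end{equation}

\noindent\textbf{Step 3: typical cells.}
Generate the responses of each box in advance, as an infinite sequence. Let $\Pi_i$ be independent $\mathrm{Poisson}(2n_i)$ variables. Since $n_i\ge L$, the probability that $\Pi_i<n_i$ for some $i$ is at most $be^{-L/4}\le4^{-b-3}$.

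Let $S^*_{il}$ count the distinct members of cell $(i,l)$ among the first $\Pi_i$ responses of box $i$. These counts are independent, with distributions $\mathrm{Bin}(d_{il},1-e^{-2\lambda_i})$. Put $\sigma_{il}=d_{il}\min\{\lambda_i,e^{-2\lambda_i}\}$. Call the cell \emph{typical} if
\[
\sigma_{il}\ge16,\qquad S^*_{il}\le4\lambda_id_{il},\qquad d_{il}-S^*_{il}\ge\tfrac12d_{il}e^{-2\lambda_i}.
\]
A cell is atypical with probability at most $e^{2-\sigma_{il}/8}$. This is trivial if $\sigma_{il}<16$, and follows from Chernoff bounds otherwise. Hence $\EE\exp(\sigma_{il}\one\{\text{atypical}\}/8)\le9$. By Markov's inequality, the sum of $\sigma_{il}$ over the atypical cells exceeds $40bm$ with probability at most $(9e^{-5})^{bm}\le4^{-b-3}$.

There are at most $2^{bm}$ possible sets of typical cells. So there are a deterministic set $G$ of cells and a set $E\subseteq E_0$ of transcripts such that
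\begin{equation}\label{eq:G}
\PP_D(E)\ge4^{-b-2}2^{-bm}\ge e^{-L/8},\qquad\sum_{(i,l)\notin G}\sigma_{il}\le40bm,
\end{equation}
and, on $E$,
\begin{equation}\label{eq:typ}
S_{il}\le4\lambda_id_{il},\qquad d_{il}-S_{il}\ge\tfrac12d_{il}e^{-2\lambda_i}\ge8\qquad\text{for all }(i,l)\in G.
\end{equation}
If $h$ satisfies the hypothesis of Lemma~\ref{lem:mid} with $\Lambda\le L/2$ on $E$, then $\PP_{D+h}(E)\ge e^{-3L/4}$. This is a contradiction if some community exceeds community~1 by at least $\Delta$ in $D+h$.

Fix $j\ge2$ for the next two steps.

\medskip
\noindent\textbf{Step 4: compositions.}
For $l\in\{1,j\}$ let $w_{il}=d_{il}e^{-3\lambda_i}/\lambda_i$. We claim that
\begin{equation}\label{eq:W}
\sum_i(w_{i1}+w_{ij})\le C\Delta_j^2/L.
\end{equation}
Since $\lambda e^{-3\lambda}\le\min\{\lambda,e^{-2\lambda}\}$, we have $w_{il}\le\sigma_{il}/\lambda_i^2$. By \eqref{eq:lam} and \eqref{eq:G}, the cells outside $G$ contribute at most $640bm\Delta^2/L^2\le C\Delta_j^2/L$.

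Let $W$ be the contribution of the cells in $G$, and suppose that $W>512\Delta_j^2/L$. Put $\alpha=2\Delta_j/W$. On cells in $G$, set $h_{ij}=\lceil\alpha w_{ij}\rceil$ and $h_{i1}=-\lceil\alpha w_{i1}\rceil$. All other entries of $h$ are zero. By \eqref{eq:lam}, $\alpha\le\lambda_i/64$. So on each changed cell, \eqref{eq:typ} gives
\[
|h_{il}|\le\frac{d_{il}e^{-2\lambda_i}}{64}+1\le\frac{d_{il}-S_{il}}2,\qquad\frac{S_{il}}{d_{il}(d_{il}-S_{il})}\le\min\Bigl\{1,\frac8{w_{il}}\Bigr\}.
\]
At most $2b$ cells change, and $h_{il}^2\le2\alpha^2w_{il}^2+2$. By \eqref{eq:crude},
\[
\Lambda\le32\alpha^2W+8b=128\Delta_j^2/W+8b\le L/2.
\]
In $D+h$, community $j$ exceeds community~1 by at least $\alpha W-\Delta_j=\Delta_j$. This contradiction proves \eqref{eq:W}.

\medskip
\noindent\textbf{Step 5: sizes.}
Let $\ell_i=d_{i1}-d_{ij}$, $I=\{i:\lambda_i\le1/8\}$ and $Z=\sum_{i\in I}\ell_i^2N_i/n_i^2$. We claim that $Z\le4096\Delta_j^2/L$. Suppose not. For $i\in I$ put $\epsilon_i=4\Delta_j|\ell_i|N_i/(n_i^2Z)$. Then
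\begin{equation}\label{eq:eps}
\sum_{i\in I}\epsilon_i|\ell_i|=4\Delta_j,\qquad\sum_{i\in I}\frac{\epsilon_i^2n_i^2}{N_i}=\frac{16\Delta_j^2}{Z}\le\frac L{256}.
\end{equation}
As $n_i^2/N_i\ge L$, this implies $\epsilon_i\le1/4$.

We shrink the boxes that favour community~1 and enlarge those that favour $j$. Set $h_{il}=-\operatorname{sign}(\ell_i)\lfloor\epsilon_id_{il}\rfloor$ for $i\in I$ and all $l$ with $(i,l)\in G$, and $h_{il}=0$ elsewhere. On changed cells $S_{il}\le d_{il}/2$, so $|h_{il}|\le(d_{il}-S_{il})/2$.

Let $\zeta_i=\epsilon_iN_i-|\eta_i|=\sum_l(\epsilon_id_{il}-|h_{il}|)\ge0$ be the loss from rounding and from omitted cells. For $i\in I$ we have $\sigma_{il}=\lambda_id_{il}$. Hence \eqref{eq:G} and \eqref{eq:lam} give
\begin{equation}\label{eq:zeta}
\sum_{i\in I}\lambda_i\zeta_i\le41bm,\qquad\sum_{i\in I}\zeta_i\le\frac{164bm\Delta}{L}\le\Delta.
\end{equation}
So in $D+h$, community $j$ exceeds community~1 by at least $4\Delta_j-\Delta-\Delta_j\ge2\Delta_j$.

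The bound \eqref{eq:crude} is too weak here, because the two parts of $\Lambda$ nearly cancel. Put $\bar\epsilon_i=|\eta_i|/N_i\le\epsilon_i$. Box $i$ has at most $q_i\le n_i$ pairs $(l,r)$ with $(i,l)\in G$ and $r<S_{il}$. Match each pair with one of the $q_i$ copies of $\log(1-\bar\epsilon_i^2)$, and discard the remaining copies, which are nonpositive. Each pair then contributes at most $-\log(1-z)$, where
\[
z=\frac{\epsilon_i^2(1-r/d_{il})^{-2}-\bar\epsilon_i^2}{1-\bar\epsilon_i^2}\in[0,4/15].
\]
Since $r/d_{il}\le4\lambda_i\le1/2$, we have $(1-r/d_{il})^{-2}\le1+24\lambda_i$. Also $\epsilon_i^2-\bar\epsilon_i^2\le2\epsilon_i\zeta_i/N_i$. Therefore, by \eqref{eq:eps} and \eqref{eq:zeta},
\[
\Lambda\le\frac{32}{15}\sum_{i\in I}n_i\Bigl(24\lambda_i\epsilon_i^2+\frac{2\epsilon_i\zeta_i}{N_i}\Bigr)\le\frac{52L}{256}+82bm\le\frac L2.
\]
This contradiction proves the claim.

\medskip
\noindent\textbf{Step 6: feasibility.}
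For $i\notin I$, the inequality $\ell_i^2\le(d_{i1}+d_{ij})N_i$ gives $e^{-3\lambda_i}\ell_i^2N_i/n_i^2\le8(w_{i1}+w_{ij})$. Steps~4 and~5 therefore yield $V^{1j}(3n)\le C\Delta_j^2/L$ for all $j\ge2$. By \eqref{eq:scale} and \eqref{eq:lam}, a universal multiple of $n$ is feasible in \eqref{eq:T}. So $T\le C(t+B)$, as required.

\medskip
\noindent\textbf{Two communities.}
Let $m=2$, and let $D'$ be any of the instances constructed above. Primes denote its parameters. Then $\Delta'\ge\Delta$. The sum $\sum_i|\ell_i'-\ell_i|$ equals $2\Delta$ in Step~2, equals $\Delta+\Delta'$ in Step~4, and is at most $5\Delta$ in Step~5. In each case it is at most $5\Delta'$.

To each box with $N_i'\le2N_i$, assign $2n_i^*$. Since $d_{i1}+d_{i2}=N_i$ and $(n_i^*)^2\ge N_iL$, its variance term under $D'$ is at most $2v_i^{12}(n_i^*)+(\ell_i'-\ell_i)^2/L$. Only the box changed in Step~2 can have $N_i'>2N_i$, and then $N_i'<4\Delta$. Assign $4(\sqrt{\Delta L}+L)\le4B$ to that box. Its variance term is at most $8\Delta^2/L$.

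This allocation meets the coordinatewise constraints for $D'$, has total at most $6T$, and has variance at most $C\Delta'^2/L$. By \eqref{eq:scale}, $T(D',L)\le CT(D,L)$. \qed

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\noindent\textbf{Part (a).}
Put $d=2^{2b+8}L_0$, $\gamma_r=2^{b+4+r}L_0$ and $L_r=2^rL_0$. Then $\gamma_r\le d/16$ and $\gamma_r^2=4^rL_0d$. In a base instance $D^0$, box $r$ contains community $r$, of size $d-\gamma_r$, and $2^{r+1}b$ further communities of size $d/2$ that occur nowhere else. The instance $D^r$ is obtained by enlarging community $r$ to size $d+\gamma_r$. In all these instances, $2^sbd\le N_s\le2^{s+1}bd$ for every box $s$.

We first bound $T(D^r,L_r)$. Take $n_s=2^{-|s-r|}bd+d$, so that $|n|\le4bd$. For any pair consisting of community $r$ and another community, box $s$ contributes to the variance at most
\[
6dN_s/n_s\le12\cdot2^{s+|s-r|}d=12\gamma_{\max(r,s)}^2/L_r.
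\]
A competitor $l$ in box $s$ has gap $\Delta_l\ge\gamma_{\max(r,s)}$, and only boxes $r$ and $s$ contribute to $V^{rl}$. So $V^{rl}(n)\le24\Delta_l^2/L_r$. Also, $L_rN/\Delta\le2^{b+2}bdL_r/\gamma_r\le bd$, and $B(D^r,L_r)\le C2^b\sqrt{bdL_0}+b2^bL_0\le Cbd$. Hence $T(D^r,L_r)\le T_0:=Cbd$.

Now let $t\le b^2d/512$. Under $D^0$, at least $b/2$ indices $r$ have $\EE[q_r]\le2t/b$. One of them is output with probability at most $2/b\le1/4$. For this $r$,
\[
\EE[S_{rr}]\le\EE[q_r]\,d/N_r\le2^{-r}d/256.
\]
So the event $E=\{\text{the output is not }r,\ S_{rr}\le2^{-r}d/64\}$ has probability at least $1/2$. Apply Lemma~\ref{lem:mid} to $D^0$, with the single nonzero entry $h_{rr}=2\gamma_r\le d/8$. On $E$, both $d_{rr}$ and $d_{rr}-S_{rr}$ are at least $d/2$. By \eqref{eq:crude},
\[
\Lambda\le2\cdot4\gamma_r^2\cdot\frac{2^{-r}d}{64}\cdot\frac4{d^2}=\frac{L_r}2.
\]
Thus $P_e(D^r)\ge\frac14e^{-L_r/2}$.

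\medskip
\noindent\textbf{Part (b).}
In $D^0$, each box $r<b$ consists of $N_0$ members of community~1, and box $b$ consists of $2bN_0$ members of community~2. For $1\le r<b$, obtain $D^r$ by enlarging box $r$ to $4bN_0$ members of community~1. Each instance has $N\le7bN_0$, $\Delta\ge bN_0$ and $B\le Cb\sqrt{N_0L}$. The allocation $n_i=CN_i\sqrt{L/N}$ meets all constraints in \eqref{eq:T} other than $n_i\ge f_i$. Its total is at most $C\sqrt{bN_0L}$.

Under $D^0$, some $r<b$ has $\EE[q_r]\le2t/b$. Put $x=16t/b$. Then $\PP(q_r>x)\le1/8$. The expected number of repeats among the first $\lfloor x\rfloor$ responses of box $r$ is at most $x^2/(2N_0)$. Since $P_e(D^0)\le1/4$, with probability at least $1/2$ the output is~2 and box $r$ shows at most $4x^2/N_0$ repeats.

By \eqref{eq:lik}, $\PP_{D^r}(\omega)\ge(4b)^{-(q_r-S_{r1})}\PP_{D^0}(\omega)$, and $q_r-S_{r1}$ is the number of these repeats. Hence $e^{-L}\ge P_e(D^r)\ge\frac12(4b)^{-4x^2/N_0}$, which gives the bound on $t$. \qed

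\section{Proof of Theorem~\ref{thm:fc}}\label{app:fc}

Consider one attempt with parameter $\delta$. By Lemma~\ref{lem:size}, the rough sizes are valid except with probability $2be^{-L_0}$. Condition on valid rough sizes. This fixes $L$, and $T$ and $n^*$ refer to this value of $L$. We have $L\ge b$ and
\begin{equation}\label{eq:L}
e^{-L_0}\le\delta(bm)^{-K},\qquad e^{-L}\le\delta\bigl(bm\log(e+M)\bigr)^{-K},\qquad e^{-L/b}\le\bigl(m\log(e+M)\bigr)^{-K}.
\end{equation}

\noindent\textbf{Correctness.}
Condition on an arbitrary outcome $\hat h,(g_j)$ of the guess stage. Except with probability $Cbme^{-L}$, the pilots of the check stage have $\max_iY_i\le L$ and $\sum_iY_i\le6L$ for all pairs $\{\hat h,j\}$. Then $\sum_iY_iN_i^2/p_i^2\le6g^2/L$, so Lemma~\ref{lem:pilot} and \eqref{eq:scale} give $V^{\hat hj}(Kn)\le Cg_j^2/(KL)$. By Lemma~\ref{lem:survey} with $y=L$, except with a further probability $Cbme^{-L}$,
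\begin{equation}\label{eq:check}
|(\hat d_{\hat h}-\hat d_j)-(d_{\hat h}-d_j)|<g_j/2\qquad\text{for all }j\ne\hat h.
\end{equation}
In that case any announcement is correct. By \eqref{eq:L}, the attempt makes a wrong announcement with probability at most $\delta$. This argument also applies to instances with ties. Summing over the attempts shows that the algorithm is $\delta$-correct.

\medskip
\noindent\textbf{Cost of the guess stage.}
Let $C_1\ge4$ be a large universal constant. Call level $s$ of box $i$ \emph{low} if $p_{is}\le2C_1n_i^*$. By \eqref{eq:worst}, $n_i^*\le CN^2L$, so each box has at most $C\log2N$ low levels. Except with probability $Cbm^2e^{-L}\log2N$, every low level has $Y_i^{jk}\le L$ for all pairs and uses at most $Cp_{is}$ queries. The low levels then cost at most $CT$ in total, since the $p_{is}$ grow geometrically.

Call a triple $(j,k,\Gamma)$ \emph{relevant} if $j\ne k$, $\Gamma\in\{M,M/2,\dots\}$ and $\Delta_j,\Delta_k\le\Gamma$. Then $\Gamma\ge\Delta\geq 1$, so there are at most $Cm^2\log2N$ relevant triples. Each box has a low level with $p_{is}\ge C_1n_i^*$. At this level $p_{is}\ge LM_i/\Gamma$, and Lemma~\ref{lem:pilot}, \eqref{eq:scale} and \eqref{eq:tri} give
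\[
\tilde v_i^{jk}(4p_{is})\le C\Bigl(v_i^{jk}(p_{is})+\frac{LN_i^2}{p_{is}^2}\Bigr)\le\frac{C\Gamma^2}{C_1L}\le\frac{\Gamma^2}L.
\]
Thus \eqref{eq:level} holds there, and relevant triples use only low levels.

\medskip
\noindent\textbf{Accuracy of the guess stage.}
Fix a relevant triple, and condition on the pilots of all levels, with $Y_i^{jk}\le L$ on the low ones. This determines the selected levels and leaves the law of the surveys unchanged. At each selected level, \eqref{eq:level} and Lemma~\ref{lem:pilot} give $v_i^{jk}(4p_{is})\le C\Gamma^2/L$. The total variance is therefore at most $Cb\Gamma^2/L$. Lemma~\ref{lem:survey}, with $\gamma=\Gamma/8$ and $y=cL/b$, gives
\begin{equation}\label{eq:guess}
|E^{jk}(\Gamma)-(d_j-d_k)|<\Gamma/8
\end{equation}
except with probability $2e^{-cL/b}+be^{-L}$. Take a union bound over the relevant triples.

Suppose that \eqref{eq:guess} holds for all of them. We show by induction that each iteration starts with $1\in A$ and $\Delta_j\le\Gamma$ for all $j\in A$. This holds at $\Gamma=M$. In such an iteration all the triples used are relevant. A removed community has $\Delta_j>\Gamma/8$, so community~1 stays. Any other survivor has $E^{1j}(\Gamma)<\Gamma/4$, and hence $\Delta_j<\Gamma/2$. This completes the induction. The stage therefore ends with $\hat h=1$ and $\Delta_j/8\le g_j<\Delta_j$.

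\medskip
\noindent\textbf{The check stage.}
With this guess, $|p|\le2B+32LN/\Delta\le CT$. On the pilot event used for correctness, Lemma~\ref{lem:pilot} gives $\tilde V^{1j}(4(p+n^*))\le Cg_j^2/L$. The first inequality in \eqref{eq:scale} also holds for $\tilde V$, so the chosen allocation has $|n|\le CT$. The stage costs at most $CKT$ queries, except with probability $Cbe^{-L}$. By \eqref{eq:check} and $\Delta_j>g_j$, it announces~1.

\medskip
\noindent\textbf{Interleaving.}
By \eqref{eq:L}, all the exceptional probabilities above sum to at most $1/10$ when $K$ is large. Fix such a $K$, and let $\bar L=\log(1/\delta)+b\log(m\log3N)$. When the rough sizes are valid, attempt $a$ has $L\le C(\bar L+a)$. By \eqref{eq:scale}, with probability at least $9/10$ it announces within $CaT(D,\bar L)$ of its own queries. It then finishes by time slot $2^aCaT(D,\bar L)$. The attempts are independent, so
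\[
\EE_D[\tau]\le\sum_{a\ge1}10^{-(a-1)}2^aCa\,T(D,\bar L)\le CT(D,\bar L).
\]
(If $\bar L<1$, definition \eqref{eq:T} and property \eqref{eq:scale} apply unchanged.) \qed

\section{Other Lemmas}\label{app:lemmas}

We drop the box index when only one box is involved. In that case $N$, $M$ and $d_j$ refer to this box.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Suppose that $s$ distinct individuals have been seen. Let $\phi_s$ be the Laplace transform, at $\theta>0$, of the sum of $S(q)\xi_q$ from now up to and including the next repeat. Then
\[
\phi_s=\frac1{1+\theta s}\Bigl(\frac sN+\Bigl(1-\frac sN\Bigr)\phi_{s+1}\Bigr).
\]
Downward induction from $s=N$ gives $\phi_s=1/(1+\theta N)$ for every $s$. So the sums between successive repeats are independent exponential variables of mean $N$. This proves the first claim, and the two tail bounds are Chernoff bounds for the Gamma distribution.

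Let $s=\lceil\sqrt{N\nu}\rceil$. Once $s$ individuals have been seen, each query is a repeat with conditional probability at least $s/N$. If more than $9s$ individuals are seen, then the next $8s$ queries contained fewer than $\nu$ repeats. As $8s^2/N\ge8\nu$, a Chernoff bound shows that this has probability at most $e^{-\nu}$. Otherwise there are at most $9s+\nu\le10(\sqrt{N\nu}+\nu)$ queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survey}]
Consider one box with intensity $x\ge4f$. Put $\lambda=x/N$ and $\kappa=x^2/(N+x)$. Then $\kappa\ge4L$ and $\kappa\le\nu\le5\kappa$. By Lemma~\ref{lem:size}, the size estimate takes at most $10(\sqrt5+5)x\le73x$ queries, except with probability $e^{-L}$. The second run takes at most $7x$ queries, except with probability $e^{-L}$.

Let $\rho=\hat N/N$. In the second run each individual appears $X\sim\mathrm{Poisson}(2\lambda)$ times, independently of the others and of $\rho$. The error $\hat d_j-d_j$ is the sum, over the members of community $j$, of
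\[
Z=\frac{\rho}{2\lambda}\one\{X=1\}-\one\{X=0\}.
\]
Here $\EE[Z\mid\rho]=e^{-2\lambda}(\rho-1)$, so the estimator is unbiased. Let $\rho\le2$ and $|s|\le\lambda/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $e^{-s}\le1-s+s^2e^{|s|}/2$, we get
\[
\log\EE[e^{sZ}\mid\rho]\le se^{-2\lambda}(\rho-1)+\frac{2s^2e^{-2\lambda}}\lambda+\frac{s^2e^{-3\lambda/2}}2\le se^{-2\lambda}(\rho-1)+\frac{3s^2e^{-\lambda}}\lambda.
\]
Let $\ell=d_j-d_k$ and $\hat\ell=\hat d_j-\hat d_k$. Summing over the members of both communities,
\[
\log\EE[e^{s(\hat\ell-\ell)}\mid\rho]\le s\ell e^{-2\lambda}(\rho-1)+3s^2v^{jk}(x).
\]

For every real $z$ we have $\EE[e^{z(\rho-1)}\one\{\rho\le2\}]\le e^{2z^2/\nu}$. For $|z|\le\nu/2$ this follows from the Gamma moment generating function. For $|z|>\nu/2$ the left side is at most $e^{|z|}\le e^{2z^2/\nu}$. Moreover, $1/\nu\le N/x^2+1/x$ and $\ell^2\le(d_j+d_k)N$, so $\ell^2e^{-4\lambda}/\nu\le v^{jk}(x)$. Therefore
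\[
\EE\bigl[e^{s(\hat\ell-\ell)}\one\{\rho\le2\}\bigr]\le\exp\bigl(5s^2v^{jk}(x)\bigr)\qquad\text{for }|s|\le\lambda/2.
\]

Multiply over the boxes and apply Markov's inequality with $s=\pm2y/\gamma$. This value is allowed because $n_i\ge4yN_i/\gamma$. On the event that every $\rho_i\le2$, each tail has probability at most $\exp(-2y+20y^2V^{jk}(n)/\gamma^2)\le e^{-y}$. Finally, $\PP(\rho_i>2)\le e^{-L}$ for each $i$, by Lemma~\ref{lem:size}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
In one box, $X_l$ is Poisson with mean $\mu_l=pd_l/N$. Let $Y=\max_{l\in\{j,k\}}(\sqrt{X_l}-\sqrt{\mu_l})^2$. The Poisson Chernoff bound and the inequality $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ give $\PP(Y>y)\le4e^{-y}$. Thus $\EE e^{Y/2}\le5$, and $\PP(\sum_iY_i>4b+2L)\le5^be^{-2b-L}\le e^{-L}$.

Define
\[
\psi(z)=\frac{N^2(z_j+z_k)}{px}+\frac{N^3(z_j-z_k)^2}{p^2x^2}.
\]
Then $v^{jk}(x)=e^{-x/N}\psi(\mu)$. As $N\le M\le4N$, we also have $\tilde v^{jk}(x)\ge e^{-x/N}\psi(X)$ and $\tilde v^{jk}(4x)\le4e^{-x/N}\psi(X)$.

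For $l\in\{j,k\}$, the definition of $Y$ gives $X_l\le2\mu_l+2Y$ and $(X_l-\mu_l)^2\le8Y(\mu_l+Y)$. Hence
\[
(X_j-X_k)^2\le2(\mu_j-\mu_k)^2+CY(\mu_j+\mu_k+Y).
\]
If $Y\le L$, then $NY\le p^2\le px$, and so $\psi(X)\le C(\psi(\mu)+YN^2/p^2)$. The same argument applies with $X$ and $\mu$ exchanged. Both inequalities follow.
\end{proof}

\end{document}
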